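# Singly Exponential Bounds on the Conditioning of DC Decompositions of Piecewise Algebraic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be an $L$-Lipschitz function on an open convex subset of $\mathbb R^n$ whose graph lies in an algebraic hypersurface of degree $D$. We show that $f$ is the average of a convex and a concave function with Lipschitz constants at most $(2n)^{Cn^3}D^{40n^2}L$, where $C$ is an absolute constant. The bound is singly exponential in $n$ and independent of the coefficients. Its proof is not constructive. Exponential growth cannot be avoided: for $n\ge 8$ there is a 1-Lipschitz function $\max(0,p)$, with $p$ a polynomial of degree at most 12, for which the parts of every decomposition have Lipschitz constants $\Omega(2^{n/3})$. For piecewise linear functions with $s$ absolute values nested $\nu$ deep, the worst-case growth of the Lipschitz constant is $(s/(n\nu))^{\Theta(n\nu)}$, provided $n\ge8$, $\nu\ge4$ and $s\ge12n\nu$.

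**Keywords:** DC function; condition number; abs-linear form; semialgebraic function

## 1. Introduction and Notation

A function $f$ on an open convex set $\Omega\subset\mathbb R^n$ is DC if $f=\frac12(\check f+\hat f)$ with $\check f$ convex and $\hat f$ concave. Following Griewank and Walther [1], we describe a decomposition by its *radius* $\delta f=\frac12(\check f-\hat f)$. Thus $\delta f$ is a radius of $f$ exactly when $\delta f+f$ and $\delta f-f$ are convex. Every radius is itself convex.

Radii are propagated in [1] through an evaluation procedure by rules such as $\delta|u|=|u|+2\,\delta u$. It is argued there that a decomposition is numerically useful only if

$$\kappa=\sup_x\frac{|\check f(x)|+|\hat f(x)|}{|\check f(x)+\hat f(x)|}=\sup_x\max\Big(1,\Big|\frac{\delta f(x)}{f(x)}\Big|\Big)$$

is moderate. The rules may drive the two parts far apart, and it is left open when this can be repaired. Two questions arise. Can the best radius be bounded independently of the intermediate quantities, however much cancellation they undergo? And how much of the growth is forced by $f$ itself?

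### The Size of the Radius

Since $\kappa$ is usually infinite when $f$ has a zero, we work mainly with

$$K(f)=\inf\{\operatorname{Lip}(\delta f):\ \delta f\text{ is a radius of }f\}\,/\operatorname{Lip}(f).$$

We say that $f$ has *degree at most $D$* if $P(x,f(x))=0$ on $\Omega$ for a nonzero real polynomial $P$ of total degree at most $D$. Every semialgebraic function has finite degree. For instance, the half pipe of [1],

$$\max(x_2^2-\max(x_1,0),0)=\max(x_2^2,x_1)-\max(x_1,0),$$

has degree at most 5, and the right hand side displays a decomposition of it.

Let $K(n,D)$ be the supremum of $K(f)$ over all nonconstant Lipschitz functions of degree at most $D$ on open convex subsets of $\mathbb R^n$. We prove that

$$\frac1{64}\Big\lfloor\frac{D+3}{8}\Big\rfloor^{\lfloor (n-2)/3\rfloor}\ \le\ K(n,D)\ \le\ (2n)^{Cn^3}D^{40n^2}.\tag{1}$$

The upper bound holds for all $n$ and $D$, and the lower bound for $n\ge8$ and $D\ge13$. So $\log K(n,D)$ is bounded by a polynomial in $n$ and $\log D$, but grows at least like $n\log D$. For abs-linear procedures with enough variables, depth and absolute values we determine the corresponding logarithm up to a constant factor.

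### Earlier Work

The DC property is preserved by composition [2] and by continuous selection [3]; see also the survey [4]. The constants obtained in this way depend on the ingredients and not only on $f$. Good decompositions have been studied for polynomials [5], smooth functions [6] and piecewise linear functions [7]. Kong and Lewis [8] note that univariate Lipschitz semialgebraic functions are DC. They measure nonconvexity along lines, and bound that measure by the Lipschitz constant of a convexifying term. Our examples show that these two quantities can be exponentially far apart. In this they differ from the familiar sawtooth functions [9,10], which are already ill-conditioned on a line and have exponential degree. We know of no earlier bounds of the form (1).

The proofs adapt several known ideas. The signed counting in Section 3 is in the spirit of normal cycles [11]. Appendix A is a quantitative form of the regular projection theorem of Mostowski and Parusiński; see [12]. Section 6 uses a deterministic version of the martingale test for the DC property; compare [13]. We must avoid cylindrical decompositions, whose size can be doubly exponential in $n$ [14]. Accordingly, our recursion never intersects one sheet of a variety with another.

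Section 2 turns the problem into estimates for two integrals, one measuring kinks and one measuring curvature. Sections 3 and 4 reduce them to the same integrals in lower dimension. Section 5 solves the recursion and proves the upper bound. Section 6 contains the examples and the piecewise linear case, and Section 7 concludes. Throughout, $|\cdot|$ is the Euclidean norm, $\langle G,H\rangle=\operatorname{tr}(GH)$ for symmetric matrices, and $C$ denotes absolute constants that may change from line to line.

## 2. Test Fields and Algebraic Branches

A *test field* on $\mathbb R^k$ is a smooth, compactly supported field $\Psi$ of positive semidefinite $k\times k$ matrices. For continuous $\varphi$ we put

$$D^2\varphi(\Psi)=\int\varphi\sum_{i,j}\partial_i\partial_j\Psi_{ij}\,dx,\qquad[\Psi]=\sup\{D^2\varphi(\Psi):\operatorname{Lip}(\varphi)\le1\}.$$

**Lemma 1** (Dual criterion). *Let $f$ be continuous on $\Omega$. Suppose that $|D^2f(\Psi_+)-D^2f(\Psi_-)|\le K[\Psi_++\Psi_-]$ for all test fields $\Psi_\pm$ supported in $\Omega$. Then $f$ has a $K$-Lipschitz radius.*

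**Proof.** The $K$-Lipschitz functions $g$ on $\mathbb R^n$ with $g(0)=0$ form a convex set that is compact under locally uniform convergence. The expression

$$D^2(g+f)(\Psi_+)+D^2(g-f)(\Psi_-)$$

is continuous and affine in $g$, and linear in $(\Psi_+,\Psi_-)$. By assumption its maximum over $g$ is always nonnegative. By the minimax theorem [15], one $g$ makes it nonnegative for all $\Psi_\pm$. Then $g\pm f$ have positive semidefinite distributional Hessians on $\Omega$ and are convex. $\square$

For a symmetric matrix $H$ and a matrix $\Psi\succeq0$ define

$$|H|_\Psi=\inf\{\langle G,\Psi\rangle:\ G\succeq H,\ G\succeq-H\}.$$

This is a seminorm in $H$ and is superadditive in $\Psi$. It satisfies $|\langle H,\Psi\rangle|\le|H|_\Psi$, with equality for semidefinite $H$.

Until the end of Section 5 we fix $n$ and put $N=n+1$. All auxiliary varieties will lie in the same space $\mathbb R^N$.

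**Definition 1.** *Let $1\le k\le n$.*

*A branch system of dimension $k$ consists of polynomials $q=(q_1,\dots,q_{N-k})$ and rational functions $\pi=(\pi_1,\dots,\pi_k)$ and $\xi$ on $\mathbb R^N$. Its carrier $V$ is the set of zeros of $q$ at which no denominator vanishes and $J=\det D(q,\pi)\ne0$.*

*A surface system in $\mathbb R^k$ consists of $N-k+1$ polynomials $q$ and $k$ rational functions $\pi$. Its carrier $W$ is the set of zeros of $q$ at which no denominator vanishes, $Dq$ has full rank, and the restriction of $\pi$ to $\{q=0\}$ is an immersion.*

*The degree of a system is the largest degree of its polynomials, numerators and denominators.*

On $V$ the map $\pi$ is a local diffeomorphism, so $\xi$ is a multivalued function of $x=\pi(z)$. Gradients, Hessians, orientation and the volume $dx$ on $V$ refer to these local coordinates. On $W$ we write $\omega$ for a unit normal of the immersed hypersurface and $dA$ for its area element, which is the counting measure if $k=1$. The two quantities to be estimated are

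$$A_k(d)=\sup\int_{V\cap\{|\nabla\xi|\le1\}}|\nabla^2\xi|_{\Psi\circ\pi}\,dx,\qquad S_k(d)=\sup\int_W\omega^\top(\Psi\circ\pi)\,\omega\,dA.\tag{2}$$

The suprema run over all systems of degree at most $d$ and all test fields on $\mathbb R^k$ with $[\Psi]\le1$. Let $M_k(d)$ be the maximum of $1$ and of all $A_j(d)$, $S_j(d)$ with $j\le k$.

For a surjective linear map $T:\mathbb R^k\to\mathbb R^j$, let $T_*\Psi$ be the density of the image under $T$ of the measure $T\Psi T^\top dx$. This is a test field with $D^2\varphi(T_*\Psi)=D^2(\varphi\circ T)(\Psi)$. Hence

$$[T_*\Psi]\le\|T\|\,[\Psi].\tag{3}$$

**Lemma 2** (Cylinders and level sets). *Let $T:\mathbb R^k\to\mathbb R^j$ have orthonormal rows, and let $[\Psi]\le1$. For a branch system of dimension $j$ and degree at most $d$, and for $L>0$,*

$$\int_{\mathbb R^k}\ \sum_{\pi(z)=Tx,\ |\nabla\xi(z)|\le L}\big|T^\top\nabla^2\xi(z)\,T\big|_{\Psi(x)}\,dx\le L\,A_j(d),\tag{4}$$

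$$\int_{\mathbb R^k}\ \sum_{\pi(z)=Tx,\ |\xi(z)|\le L}\frac{\nabla\xi(z)^\top T\Psi(x)T^\top\nabla\xi(z)}{|\nabla\xi(z)|}\,dx\le2L\,S_j(d),\tag{5}$$

*where $0/0=0$. For a surface system in $\mathbb R^j$ of degree at most $d$, the integral of $\omega^\top\Psi\omega$ over the immersed cylinder $\{(z,x):\pi(z)=Tx\}$ is at most $S_j(d)$.*

**Proof.** Integrate first over the fibers of $T$ and use (3). If $G\succeq\pm H$, the fiber integral of $|T^\top HT|_\Psi$ is at most $\langle G,T_*\Psi\rangle$. It is therefore at most $|H|_{T_*\Psi}$, and applying (2) to $\xi/L$ gives (4). The other two integrands are linear in $\Psi$, so for them we may assume $T=I$. The last assertion is then the definition of $S_j$. By the coarea formula, the left side of (5) is the integral over $t\in[-L,L]$ of the surface integrals over $\{\xi=t,\ \nabla\xi\ne0\}$. Each of these sets lies in the carrier of a surface system of degree at most $d$. $\square$

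### Exhaustions and Degrees

Let $O\subset V$ be defined by inequalities $h_1/g^2>0$ and $h_2/g^2>0$, where $h_1,h_2,g$ are polynomials. We take $g$ to be nonzero on $V$ and divisible by the numerator of $J$ and all denominators of the system. Put

$$\rho=h_1h_2g^2/(1+|z|^2)^{\ell},\qquad\ell=1+\deg(h_1h_2g^2).\tag{6}$$

Then $\rho>0$ on $O$, and $O\cap\{\rho\ge\eta\}$ is compact for every $\eta>0$. For regular values $\eta\downarrow0$, the sets $U=O\cap\{\rho>\eta\}$ exhaust $O$. Their boundaries are compact regular level sets of $\rho$ in $O$.

By Cramer's rule, a rational function $F$ has the rational derivatives

$$\partial_iF=\det D(q,\pi_1,\dots,\pi_{i-1},F,\pi_{i+1},\dots,\pi_k)/J.$$

Every rational function in Sections 3 and 4 arises from the given system in a bounded number of rounds. A round is a differentiation, a quotient, a sum or product of at most $N^2$ terms, or the construction (6). Each round multiplies degrees by at most a fixed power of $2N$. The resulting denominators do not vanish at the points where the functions are used. Hence there is an absolute constant $C_0\ge1$ such that all derived systems have degree at most $d^+$, where

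$$d^+=(2N)^{C_0}d.\qquad\text{We also put}\quad\mu=(d^+)^{2N}.$$

We use two consequences of Bézout's inequality [16].

- A system of $N$ equations of degree at most $d^+$ has at most $\mu$ nondegenerate solutions.
- The image $\pi(W)$ of a surface system of degree at most $d^+$ lies in the zero set of a nonzero squarefree real polynomial of degree at most $\mu$.

For the second statement, note that the graph of $\pi|_W$ lies in the $(k-1)$-dimensional components of a complex variety given by $N+1$ equations of degree at most $d^++1$, and that linear projection does not increase the degree.

For $k=1$ the integrals (2) are easy to bound. Since $\Psi(w)=\frac12\int|x-w|\Psi''(x)\,dx\le\frac12[\Psi]$, we have $S_1(d)\le d^N/2$. Applying (5) to $\xi'$ gives $A_1(d)\le2S_1(d^+)$. Thus

$$M_1(d)\le\mu.\tag{7}$$

## 3. Bounding the Kinks

Suppose a surface were the graph $y=\xi(x)$ of a globally defined Lipschitz function. The Hessian of $\max(0,y-\xi(x))$ would consist of a kink along the surface and a term involving $\nabla^2\xi$. Pairing it with $\Psi$ would bound $S_k$ in terms of $A_{k-1}$. Actual sheets may end or turn vertical. We therefore continue them by tangent rays, and count the resulting sheets with signs.

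**Proposition 1** (Reduction of kinks). *For $2\le k\le n$,*
$$S_k(d)\le C^k\big(\mu+M_{k-1}(d^+)\big).$$

**Proof.** Put $m=k-1$ and let $[\Psi]\le1$. Split $W$ into $k$ parts according to the largest component of $\omega$. After a permutation of coordinates, each part is the graph of a branch system $(V,\pi,\xi)$ of dimension $m$ over a subset of $\{|\nabla\xi|_\infty\le1\}$. It suffices to bound

$$\int_E\bar p^\top\Psi(\pi,\xi)\,\bar p\,dx,\qquad p=\nabla\xi,\quad\bar p=(-p,1),\tag{8}$$

for compact $E\subset V\cap\{|\nabla\xi|_\infty\le1\}$.

*Step 1: Perturbation.* Take an exhausting set $U=\{\rho>\eta\}\supset E$ of $V$ and replace $\xi$ by

$$\xi+\varepsilon/(\rho-\eta)+\varepsilon'|\pi|^2.$$

Our bound will not depend on $\varepsilon,\varepsilon'>0$, so we may let them tend to zero at the end. We keep the names $\xi$ and $p$, write $H=\nabla^2\xi$, and assume $|p|_\infty<2$ on $E$.

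Since $\nabla\rho\neq0$ on $\partial U$, now $|p|\to\infty$ at $\partial U$. At any one point, only finitely many $\varepsilon'$ make a principal submatrix $H_{II}$ singular. By Fubini's theorem we can thus arrange that $\det H_{II}\ne0$ almost everywhere for all nonempty $I\subset\{1,\dots,m\}$.

Choose a box $\mathcal K=\prod_i[c_i^-,c_i^+]$ with $\pm c_i^\pm\in(2,3)$. For $\sigma\in\{+,-\}^I$ write $c_I=(c_i^{\sigma_i})_{i\in I}$ and $V_{I,\sigma}=\{z\in U:p_I(z)=c_I\}$. By Sard's theorem and the coarea formula, almost every such box has two properties:

- every $c_I$ is a regular value of $p_I$;
- $\det H_{II}\ne0$ almost everywhere on $V_{I,\sigma}$.

We fix such a box. The set $p^{-1}(\mathcal K)\subset U$ is compact.

*Step 2: A cycle.* Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and put

$$\Gamma=\{(z,v)\in U\times\mathbb R^m:\ p(z)=\Pi(v)\},\qquad\lambda=v-\Pi(v).$$

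The set $\Gamma$ is the union of $3^m$ manifolds with corners $\Gamma_{I,\sigma}$ of dimension $m$. On $\Gamma_{I,\sigma}$ we have $z\in V_{I,\sigma}\cap p^{-1}(\mathcal K)$, $\sigma_i\lambda_i\ge0$ for $i\in I$, and $\lambda_i=0$ for $i\notin I$.

The hyperplanes $v_i=c_i^\pm$ subdivide $U\times\mathbb R^m$ into cells. By Step 1, zero is a regular value of $p(z)-\Pi(v)$ on every cell and on every face of a cell. Give each $\Gamma_{I,\sigma}$ its orientation as a preimage. Adjacent cells induce opposite orientations on their common facet, so the boundary terms in Stokes' theorem cancel on $\Gamma$.

Define on $\Gamma$ the continuous, cellwise smooth functions

$$X=\pi(z)+\lambda,\qquad\tau=\xi(z)+p(z)^\top\lambda.$$

The map $X:\Gamma\to\mathbb R^m$ is proper. Since $\lambda_i\,dp_i=0$ on every cell,

$$d\tau=p^\top dX.\tag{9}$$

On $\Gamma_{I,\sigma}$ the map $X$ is a local diffeomorphism wherever $\det H_{II}\ne0$, hence almost everywhere. Let $\epsilon_X=\pm1$ be the sign of its Jacobian. It is constant on $\Gamma_\emptyset\cong p^{-1}(\mathcal K)$, and we normalize it to be $+1$ there.

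For a continuous, cellwise smooth $F$ on $\Gamma$ put $X_*F(x)=\sum_{X(\gamma)=x}\epsilon_X(\gamma)F(\gamma)$. For almost every $x$ the sum has at most $3^m\mu$ terms, by Bézout's inequality. For $\psi\in C_c^\infty(\mathbb R^m)$, apply Stokes' theorem to the form $F\,\psi(X)\bigwedge_{j\ne i}dX_j$. Together with the area formula this gives

$$\partial_iX_*F=X_*(\partial F/\partial X_i)\tag{10}$$

in the sense of distributions, with a locally integrable right hand side.

*Step 3: A Lipschitz potential.* Let $\chi$ be a mollification of $\max(0,\cdot)$, and set $\Phi(x,y)=X_*\big(\chi(y-\tau)\big)(x)$. By (9) and (10),

$$\nabla\Phi=X_*\big(\chi'(y-\tau)\,\bar p\big),\qquad\nabla^2\Phi=X_*\big(\chi''(y-\tau)\,\bar p\bar p^\top-\chi'(y-\tau)\,(\nabla^2\tau\oplus0)\big).$$

Here $\nabla^2\tau=\partial p/\partial X$, and $\oplus\,0$ appends a zero row and column. As $|\bar p|\le3\sqrt k$ and $0\le\chi'\le1$, the function $\Phi$ is Lipschitz with constant $3^k\sqrt k\,\mu$. Pair its Hessian with $\Psi$ and let $\chi''$ tend to the Dirac measure. We obtain

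$$\int_{\Gamma_\emptyset}\bar p^\top\Psi(X,\tau)\bar p\,|dX|\le3^k\sqrt k\,\mu+\sum_{I\ne\emptyset,\,\sigma}\int_{\Gamma_{I,\sigma}}\bar p^\top\Psi(X,\tau)\bar p\,|dX|+\sum_{I,\sigma}\int_{\Gamma_{I,\sigma}}\int_{\mathbb R}|\nabla^2\tau\oplus0|_{\Psi(X,y)}\,dy\,|dX|.\tag{11}$$

The left side dominates (8).

*Step 4: All remaining terms are cylindrical.* On $\Gamma_{I,\sigma}$ we have

$$(X,\tau)=(\pi,\xi)(z)+\sum_{i\in I}\lambda_i\,(e_i,c_i^{\sigma_i}).$$

Let $I\ne\emptyset$, and let $T$ be the orthogonal projection along these $|I|$ fixed vectors. Up to a null set, the graph of $\tau$ is part of the cylinder over the surface system $T\circ(\pi,\xi)$ on $V_{I,\sigma}$, which lives in $\mathbb R^{k-|I|}$. Since $\bar p^\top\Psi\bar p\,|dX|=|\bar p|\,\omega^\top\Psi\omega\,dA$, Lemma 2 bounds each term of the first sum by $3\sqrt k\,S_{k-|I|}(d^+)$.

For every $I$ we also have

$$\tau=c_I^\top X_I+(\xi-c_I^\top\pi_I)(z),\qquad X_{I^c}=\pi_{I^c}(z).$$

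So $\tau$ is a linear function plus a branch of a system of dimension $m-|I|$, whose gradient is $p_{I^c}$. By (4), each term of the second sum is at most $3\sqrt k\,A_{m-|I|}(d^+)$. It vanishes if $|I|=m$. Inserting these bounds in (11) completes the proof. $\square$

## 4. Bounding the Curvature

We split a Hessian into a matrix of rank one and a Schur complement. The first part is an average of kinks by (5). The second will be transported along a line to the boundary of the region, where it is expressed by functions of one variable fewer. For this the line must meet the boundary transversally. The following statement is proved in Appendix A.

**Lemma 3** (Transversal directions). *Let $Q$ be a squarefree real polynomial of degree at most $\mu$ in $k\ge2$ variables, and let $Q(x)\ne0$. Let $\Theta\subset\mathbb R^{k-1}$ be an axis-parallel cube of side $a$. For at least half of all $\theta\in\Theta$, by measure, the direction $e=(\theta,1)$ has the following property. Every zero $w$ of $Q$ on the line $x+\mathbb Re$ satisfies $e^\top\nabla Q(w)\ne0$ and*

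$$|\partial_iQ(w)|\le\frac{2000\,k\mu^3}{a}\,|e^\top\nabla Q(w)|\qquad\text{for }i<k.$$

**Proposition 2** (Reduction of curvature). *For $2\le k\le n$,*
$$A_k(d)\le(2k)^C\mu^4\big(S_k(d^+)+M_{k-1}(d^+)\big).$$

**Proof.** Write $H=\nabla^2\xi$ and let $[\Psi]\le1$.

*Step 1: Choice of a direction.* One of the unit vectors $e_i$ and $(e_i+e_j)/\sqrt2$ satisfies $|e^\top He|\ge\|H\|_F/(2k)$. At the cost of a factor $k^2$ and a rotation, it is therefore enough to integrate $|H|_\Psi$ over

$$O=\{z\in V:\ |\nabla\xi|^2<4,\ \ 16k^2H_{kk}^2>\|H\|_F^2\}.$$

By monotone convergence we may replace $O$ by an exhausting set $U$. The image $\pi(\partial U)$ lies in the zero set of a squarefree polynomial $Q\neq0$ of degree at most $\mu$.

Let $\Theta$ be the cube of side $1/(12k^2)$ centered at the origin. For $\theta\in\Theta$ and $e=(\theta,1)$ we have on $O$

$$|e^\top He|\ge|H_{kk}|-3|\theta|\,\|H\|_F\ge\|H\|_F/(8k).$$

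Let $U_\theta$ be the set of $z\in U$ for which $e$ has the property of Lemma 3 at $x=\pi(z)$. Almost every $z$ belongs to $U_\theta$ for at least half of all $\theta$. So it suffices to bound the integral over $U_\theta$ uniformly in $\theta$.

Fix $\theta$ and pass to the coordinates $(x',y)$ with $x=(x'+y\theta,y)$. This shear preserves volume, and both it and its inverse have norm at most 2. Transforming $\Psi$ as in (3) leaves $|H|_\Psi$ unchanged and gives $[\Psi]\le2$. With $u=\partial_y\xi$, we have in the new coordinates

$$|\nabla\xi|\le4,\qquad0<\|H\|_F\le32k\,|u_y|\qquad\text{on }O.\tag{12}$$

*Step 2: Transport of the Schur complement.* Let $\nabla'$ denote differentiation in $x'$. Then

$$H=\frac{\nabla u\nabla u^\top}{u_y}+\Sigma\oplus0,\qquad\Sigma=\nabla'^2\xi-\frac{\nabla'u\,\nabla'u^\top}{u_y}.\tag{13}$$

The level set $\{u=t\}$ in $O$ is locally a graph $y=\zeta_t(x')$. By (12), $|\nabla'\zeta_t|\le32k$. The partial Legendre transform $\xi^*(x',t)=\xi(x',\zeta_t(x'))-t\,\zeta_t(x')$ satisfies $\partial_t\xi^*=-\zeta_t$ and $\nabla'^2\xi^*=\Sigma$. Hence $\partial_t\Sigma=-\nabla'^2\zeta_t$ for fixed $x'$.

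Starting at $z\in U_\theta$, follow the vector field $\partial_y$ on $V$. Since $\overline U$ is compact and $y$ increases at unit speed, the curve reaches a first point $b\in\partial U$. Along it $x'$ is constant and $u$ is strictly monotone. Therefore

$$\Sigma(z)=\Sigma(b)+\int_{u(z)}^{u(b)}\nabla'^2\zeta_t(x')\,dt.\tag{14}$$

*Step 3: The boundary value.* By the definition of $U_\theta$, the boundary $\partial U$ is near $b$ a graph $y=\beta(x')$, with $|\nabla'\beta|\le\Lambda:=Ck^4\mu^3$ at $b$. Let $\xi_\partial$ and $u_\partial$ be the restrictions of $\xi$ and $u$ to this graph. Write $\zeta$ for the level set through $b$. The chain rule gives at $b$

$$\nabla'u_\partial=u_y(\nabla'\beta-\nabla'\zeta),\qquad\nabla'^2\xi_\partial=\Sigma+u_y(\nabla'\beta-\nabla'\zeta)(\nabla'\beta-\nabla'\zeta)^\top+u\,\nabla'^2\beta.$$

Consequently

$$\Sigma(b)=\nabla'^2\xi_\partial-u\,\nabla'^2\beta\ \mp\ |\nabla'\beta-\nabla'\zeta|\,\frac{\nabla'u_\partial\,\nabla'u_\partial^\top}{|\nabla'u_\partial|}.\tag{15}$$

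*Step 4: Integration.* Insert (14) and (15) in (13) and apply the triangle inequality for $|\cdot|_{\Psi(\pi(z))}$. By (12) and (5), the first term of (13) contributes at most $Ck\,S_k(d^+)$ to the integral over $U_\theta$.

Every other term belongs to a branch over $x'$ of a system of dimension $k-1$ and degree at most $d^+$. These systems are:

- the level sets $\{u=t\}$ for $|t|\le4$, with the function $y$, whose gradient is at most $32k$;
- the boundary $\{\rho=\eta\}$, with the functions $\xi$ and $y$, whose gradients are at most $C\Lambda$;
- the same boundary, with the function $u$, which is bounded by 4.

Bound each term by the sum over all branches above $x'$ that obey the stated bound. The result depends only on $\pi(z)$, and each fiber of $\pi$ has at most $\mu$ points. Apply (4) and (5) with $T(x',y)=x'$. The total contribution is at most

$$C\mu\Lambda\big(A_{k-1}(d^+)+S_{k-1}(d^+)\big),$$

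which proves the assertion. $\square$

## 5. The Singly Exponential Decomposition

We now solve the recursion, starting from $d=D^2$. Each drop in dimension replaces $d$ by $d^{++}$. So all degrees remain at most $(2N)^{2C_0n}D^2$, and all values of $\mu$ at most

$$\mu_*=\big((2N)^{C_0(2n+1)}D^2\big)^{2N}.$$

Propositions 1 and 2 give $M_k(d)\le C^k\mu_*^5M_{k-1}(d^{++})$. Together with (7) this yields

$$M_n(D^2)\le C^{n^2}\mu_*^{5n}\le(2n)^{Cn^3}D^{40n^2}.\tag{16}$$

**Theorem 1** (Upper bound). *There is an absolute constant $C$ with the following property. Every $L$-Lipschitz function $f$ of degree at most $D$ on an open convex set $\Omega\subset\mathbb R^n$ has a radius with*

$$\operatorname{Lip}(\delta f)\le KL,\qquad K=(2n)^{Cn^3}D^{40n^2}.$$

**Proof.** We may assume $L=1$ and that the polynomial $P(x,t)$ vanishing on the graph is squarefree. It has positive degree in $t$, because $\Omega$ is open. The resultant of $P$ and $\partial_tP$ with respect to $t$ is a nonzero polynomial of degree at most $D^2$. Let $\Delta$ be its squarefree part and $Z=\{\Delta=0\}$.

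On $\Omega\setminus Z$ we have $\partial_tP(x,f(x))\ne0$. There $f$ is analytic and is a branch of the system $q=P$, $\pi(x,t)=x$, $\xi(x,t)=t$. Up to a set of area zero, $Z$ is the image of the surface system $q=(\Delta,t)$, $\pi(x,t)=x$. Hence every test field satisfies

$$\int_{\Omega\setminus Z}|\nabla^2f|_\Psi\,dx\le M_n(D^2)[\Psi],\qquad\int_Z\omega^\top\Psi\omega\,dA\le M_n(D^2)[\Psi].\tag{17}$$

Taking scalar multiples of the identity for $\Psi$ shows that the pointwise Hessian $\nabla^2f$ is integrable on bounded subsets of $\Omega$.

A bounded function that is of class $W^{1,1}$ outside a closed set of finite area has bounded variation. Its derivative consists of the pointwise derivative and a jump part carried by that set ([17], Proposition 4.4). We apply this locally to $\nabla f$. The jump part has density $(\nabla f^+-\nabla f^-)\,\omega^\top$ on $Z$. Since a distributional Hessian is symmetric, this density equals $\alpha\,\omega\omega^\top$ with a scalar $|\alpha|\le2$.

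For test fields $\Psi_\pm$ supported in $\Omega$, superadditivity and (17) now give

$$|D^2f(\Psi_+)-D^2f(\Psi_-)|\le3M_n(D^2)\,[\Psi_++\Psi_-].$$

Lemma 1 and (16) complete the proof. $\square$

Subtracting from $\delta f$ a supporting affine function at any $x_0\in\Omega$ gives a radius with

$$0\le\delta f(x)\le2KL\,|x-x_0|.$$

We thus obtain the inclusion $\hat f\le f\le\check f$ of [1], with equality at $x_0$. If $\Omega$ is bounded and $|f|\ge f_0>0$, then $\kappa\le\max(1,2KL\operatorname{diam}(\Omega)/f_0)$.

**Corollary 1** (Evaluation procedures). *Let a nonconstant Lipschitz function $f$ on $\Omega$ be evaluated from $x$ and arbitrary real constants by $s$ operations $+,-,\times,\div,|\cdot|$, with no division by zero on $\Omega$. Then*
$$\log K(f)\le C\,n^2\big(s+n\log(2n)\big).$$

**Proof.** There are at most $2^s$ sign patterns of the absolute values. For each pattern that occurs, $f$ agrees with a quotient $g/h$ of polynomials of degree at most $2^s$. The product of the polynomials $h(x)t-g(x)$ vanishes on the graph of $f$. So Theorem 1 applies with $D=2^{2s+1}$. $\square$

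The intermediate quantities in Corollary 1 need not be Lipschitz, or even bounded.

## 6. Examples with Only Ill-Conditioned Decompositions

Our examples consist of many tiny bumps. Each bump forces curvature on the radius along one line in the $x$ direction. The remaining coordinates $y$ act as a counter whose successive states are vertices of nested boxes. Convexity in $y$ then makes the contributions of different lines accumulate.

Fix integers $B,m\ge2$, and put

$$R=\lfloor(B^m-1)/2\rfloor\ge B^m/4,\qquad h=1/(2R).$$

Let $\phi(t)$ be either $t^2$ or $|t|$. For $y=(y_0,\dots,y_{3m})$ and a scale $\varepsilon>0$ define

$$a_l=\phi(y_l/\varepsilon)-\phi(y_0/\varepsilon),\qquad j(y)=\sum_{l=1}^{2m}a_lB^{l-1},\qquad i(y)=\sum_{l=1}^{m}a_{2m+l}B^{l-1}-R,$$

$$c(y)=\phi(y_0/\varepsilon)-1-B\,j(y).$$

Let $Y$ be the finite set on which $c(y)=0$ and all $a_l$ are *digits*, that is, elements of $\{0,\dots,B-1\}$. We choose $\varepsilon$ so small that $|y|\le\frac12$ on $Y$.

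For integers $0\le j\le R^2$ and $|i|\le R$, let $Y_{j,i}$ be the subset of $Y$ where $j(y)=j$ and $i(y)=i$. It is the vertex set of a box centered at the origin. On it, all numbers $\phi(y_l/\varepsilon)$ lie in $[1+Bj,\,B+Bj]$. Hence

$$Y_{j,i}\subset\operatorname{conv}Y_{j+1,i'}\qquad\text{for all }i,i'\text{ and }j<R^2.\tag{18}$$

**Lemma 4** (Accumulation of curvature). *Let $f$ be Lipschitz on $\mathbb R^{3m+2}$. Suppose that for every $y\in Y$ the function $x\mapsto f(x,y)$ vanishes for $|x-h\,i(y)|\ge h/2$, and that its derivative has total variation at least 2. Then every radius of $f$ on the open unit ball satisfies $\sup\delta f-\inf\delta f\ge B^m/32$.*

**Proof.** On every line, the second derivative of $\delta f$ dominates the absolute value of that of $f$, as measures. For $y\in Y_{j,i}$ with $|i|<R$ it follows that

$$\tfrac12\big(\delta f(ih+h,y)+\delta f(ih-h,y)\big)-\delta f(ih,y)\ge\tfrac12\cdot\tfrac h2\cdot2=\tfrac h2.$$

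Let $F_j(i)$ be the maximum of $\delta f(ih,\cdot)$ over $Y_{j,i}$. By (18) and convexity in $y$,

$$F_j(i)\le\tfrac12\big(F_{j+1}(i+1)+F_{j+1}(i-1)\big)-\tfrac h2\qquad\text{for }j<R^2,\ |i|<R.$$

The function $w_j(i)=(R^2-j)(R^2-i^2)/(2R^2)$ vanishes for $j=R^2$ and for $|i|=R$. It satisfies

$$w_j(i)-\tfrac12\big(w_{j+1}(i+1)+w_{j+1}(i-1)\big)=\frac{2R^2-j-i^2-1}{2R^2}\le1.$$

Backward induction on $j$ gives $F_j(i)\le\sup\delta f-\frac h2w_j(i)$. At $j=i=0$ we find $\sup\delta f-F_0(0)\ge hR^2/4=R/8\ge B^m/32$. $\square$

The conclusion persists in dimension $n\geq 3m+2$ if $f$ does not depend on the additional variables.

### 6.1. One Absolute Value of a Polynomial

**Theorem 2** (Lower bound). *Let $n\ge8$, $B\ge2$ and $m=\lfloor(n-2)/3\rfloor$. There is a polynomial $p$ of degree at most $8B-4$ such that $f=\max(0,p)$ is 1-Lipschitz on $\mathbb R^n$, satisfies $0\le f\le1$, and has the following properties on the open unit ball.*

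1. *Every radius of $f$ has Lipschitz constant at least $B^m/64$.*
2. *Every decomposition of $1+f$ has $\kappa\ge B^m/128$.*

**Proof.** Take $\phi(t)=t^2$. Let $\psi(t)=\prod_{a=0}^{B-1}(t-a)$. Let $\sigma$ be the Hermite polynomial of degree at most $2B-1$ with $\sigma(a)=a$ and $\sigma'(a)=0$ at all digits. For $\alpha>0$ put

$$\xi(y)=h\Big(\sum_{l=1}^m\sigma(a_{2m+l})B^{l-1}-R\Big),\tag{19}$$

$$G(x,y)=(x-\xi(y))^2+\alpha\Big(c(y)^2+\sum_{l=1}^{3m}\psi(a_l)^2\Big).$$

Then $G\ge0$ has degree at most $8B-4$ and compact sublevel sets. Its zeros are the points $(h\,i(y),y)$ with $y\in Y$.

Since $\nabla\xi=0$ on $Y$, we can fix $\alpha$ so small that $\nabla^2G\preceq2I$ at all zeros. Near them $\nabla^2G\preceq\frac92I$. On smaller neighborhoods, Taylor's formula therefore gives

$$0\le G\big(w-\tfrac29\nabla G(w)\big)\le G(w)-\tfrac19|\nabla G(w)|^2.$$

For sufficiently small $r\le h/2$, the set $\{G\le r^2\}$ lies in these neighborhoods, and so $|\nabla G|\le3r$ on it. Hence $f=\max(0,p)$ with $p=(r^2-G)/(3r)$ is 1-Lipschitz and takes values in $[0,1]$.

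For $y\in Y$ we have $f(x,y)=\max\big(0,r^2-(x-h\,i(y))^2\big)/(3r)$. Its derivative in $x$ has total variation $8/3$, so Lemma 4 applies. The first claim follows because the ball has diameter 2. The second follows because $f$ and $1+f$ have the same radii, $\sup|\delta f|\ge B^m/64$, and $1\le1+f\le2$. $\square$

The graph of $f$ lies in $\{t(t-p)=0\}$, which has degree at most $8B-3$. Taking $B=\lfloor(D+3)/8\rfloor$ gives the lower bound in (1).

On any line, the derivative of $f$ is bounded by 1 and has $O(B)$ intervals of monotonicity. For $B=2$ the restrictions of $f$ to all lines therefore have radii with a Lipschitz constant independent of $n$, while $K(f)=\Omega(2^{n/3})$.

### 6.2. Abs-Linear Procedures

Let $K_{\rm lin}(n,s,\nu)$ be the supremum of $K(f)$ over all nonconstant $f:\mathbb R^n\to\mathbb R$ that are evaluated by affine operations and at most $s$ absolute values, nested at most $\nu$ deep.

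**Theorem 3** (Piecewise linear functions). *For $n\ge8$, $\nu\ge4$ and $s\ge12n\nu$,*

$$\frac1{64}\Big\lfloor\frac s{6n\nu}\Big\rfloor^{(\nu-3)\lfloor(n-2)/3\rfloor}\le K_{\rm lin}(n,s,\nu)\le\Big(\mathrm e+\frac{\mathrm e\,s}{n\nu}\Big)^{2n\nu}.$$

**Proof.** The upper bound combines two standard arguments. Let $s_l$ be the number of absolute values at depth $l$. On each region determined by the earlier levels their arguments are affine, so they cut it into at most $\binom{s_l+n}n\le(\mathrm e+\mathrm es_l/n)^n$ parts. By the inequality of arithmetic and geometric means, $f$ has at most $q=(\mathrm e+\mathrm es/(n\nu))^{n\nu}$ affine pieces $\ell_i$. As in the mixing lemma of [3], the function $\frac12\sum_{i<j}|\ell_i-\ell_j|$ compensates every kink of $f$ on every line, and is therefore a radius. Its Lipschitz constant is at most $q^2\operatorname{Lip}(f)$.

For the lower bound put $b=\lfloor s/(6n\nu)\rfloor\ge2$, $B=b^{\nu-3}$, $m=\lfloor(n-2)/3\rfloor$ and $\phi(t)=|t|$. The distance $Z(t)$ from $t$ to $\{0,2,\dots,2b\}$ needs $2b+1$ unnested absolute values. Let $w(t)$ be the result of applying the map $t'\mapsto Z(2bt')$ exactly $\nu-3$ times to $t/(2b)^{\nu-3}$. Then $w\ge0$ on $\mathbb R$ and $w(t)=\operatorname{dist}(t,2\mathbb Z)$ on $[0,2B]$. Define

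$$\psi(t)=w(2t)+\max(0,-t)+\max(0,t-B+1),\qquad\sigma(t)=t+\tfrac14-\tfrac12w\big(2t+\tfrac12\big).$$

The function $\psi$ vanishes at the digits. If $\psi(t)<\frac14$, then $t$ is at distance less than $\frac14$ from a digit $a$, and $\sigma$ equals $a$ near $t$. With $\xi$ as in (19), put

$$G=|x-\xi(y)|+\alpha\Big(|c(y)|+\sum_{l=1}^{3m}\psi(a_l)\Big),\qquad f=\tfrac12\max(0,r-G).$$

Choose $\alpha>0$ so that the second term of $G$ is 1-Lipschitz, and then $0<r<\min(h/2,\alpha/4)$. On $\{G<r\}$ the function $\xi$ is locally constant. Hence $f$ is 1-Lipschitz.

For $y\in Y$ we have $f(x,y)=\frac12\max(0,r-|x-h\,i(y)|)$, whose derivative has total variation 2. Lemma 4 gives $K(f)\ge B^m/64$. The procedure has depth $1+(\nu-3)+2=\nu$. Its number of absolute values is at most

$$3m\big(3+2(\nu-3)(2b+1)\big)+4\le6bn\nu\le s.\qquad\square$$

Since also $K(Z)\ge2b+1\geq5$, the factor $1/64$ can be absorbed in the exponent. Thus $\log K_{\rm lin}(n,s,\nu)=\Theta\big(n\nu\log(s/(n\nu))\big)$ throughout the range of Theorem 3.

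## 7. Summary, Conclusions and Outlook

We have established the following.

- Every Lipschitz function of degree at most $D$ on an open convex subset of $\mathbb R^n$ has a decomposition that enlarges the Lipschitz constant by a factor of at most $(2n)^{Cn^3}D^{40n^2}$, whatever its coefficients.
- For $n\ge8$ and $D\ge13$, a factor $D^{\Omega(n)}$ can be necessary. Exponential growth of both $K$ and $\kappa$ already occurs for a single absolute value applied to a polynomial of degree at most 12.
- For abs-linear procedures with $n\ge8$, $\nu\ge4$ and $s\ge12n\nu$, the worst factor is $(s/(n\nu))^{\Theta(n\nu)}$.

Consequently, no change in the propagation rules of [1], and no later reduction of the radius, can guarantee a conditioning that is polynomial in the size of the procedure. This remains so at nesting depth four. Our piecewise linear examples have large coefficients, as they must: at fixed depth and with moderate coefficients, the rules of [1] already produce a radius whose Lipschitz constant is polynomial in $s$ and $n$.

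Several questions remain open. The exponent of $D$ in (1) is known only to lie between multiples of $n$ and $n^2$. Nesting depths two and three are not covered by Theorem 3. Finally, the radius in Theorem 1 comes from a minimax argument, and we give no procedure that evaluates it. Finding one would be the next step towards using such decompositions in the DC algorithm.

## Appendix A. Proof of the Transversality Lemma

We prove Lemma 3. Put $F(r,\theta)=Q(x+r(\theta,1))$. This polynomial has degree at most $\mu$ in $r$ and at most $\mu$ in $\theta$, and $F(0,\theta)=Q(x)\ne0$. If $F$ does not depend on $r$, there is nothing to prove.

On the complex set $\{r\ne0\}$, the map $(r,\theta)\mapsto x+r(\theta,1)$ is a local biholomorphism. A repeated factor of $F$ would therefore make $Q$ and $\nabla Q$ vanish on a common hypersurface, which is impossible for squarefree $Q$. Hence the resultant $\mathcal R(\theta)$ of $F$ and $\partial_rF$ with respect to $r$ is a nonzero polynomial. Its degree is at most $2\mu^2$. Where $\mathcal R\ne0$, the leading coefficient of $F(\cdot,\theta)$ is nonzero and all its roots are simple.

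Fix $i<k$ and all coordinates of $\theta$ except $\theta_i$. For almost every such choice, $\mathcal R$ has at most $2\mu^2$ complex zeros as a function of $\theta_i$. Discard the real $\theta_i$ that lie within distance $\varrho=a/(8k\mu^2)$ of one of them. This removes a fraction of at most $1/(2k)$ of the cube. Doing so for all $i<k$ leaves at least half of it.

Let $\theta$ be a remaining point and $w=x+re$ a zero of $Q$, where $e=(\theta,1)$. The root $r$ is simple, so $e^\top\nabla Q(w)=\partial_rF\ne0$. As a function of $\theta_i$ it extends holomorphically to the disc of radius $\varrho$. It has no zero there, because $F(0,\cdot)\ne0$. Implicit differentiation gives at the center

$$r'/r=-\partial_iQ(w)/e^\top\nabla Q(w).$$

If $r$ is constant, the required inequality is trivial. Otherwise $r$ takes each value $r_0$ at most $\mu$ times. Indeed, more occurrences would make $F(r_0,\cdot)$ vanish identically in $\theta_i$, and simplicity of the roots would force $r\equiv r_0$.

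It follows that the image of a holomorphic logarithm of $r$ contains no disc of radius greater than $\pi\mu$. Such a disc would contain $\mu+1$ points with the same exponential. On the other hand, by Bloch's theorem ([18], Chapter XII), this image contains discs of every radius less than $\varrho\,|r'/r|/72$. Therefore

$$|r'/r|\le72\pi\mu/\varrho\le2000\,k\mu^3/a.\qquad\square$$
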